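\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1} (informal).}\itshape}{\par\medskip}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Well Can Repeated Games Be Played\\ with Imperfect Randomness?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixed equilibrium asks the players to produce exact probabilities, which people and physical devices seldom can. Work on repeated games has mostly modeled this difficulty as a shortage of randomness. We ask what happens when random bits are plentiful but slightly and adversarially biased. The players have independent private Santha--Vazirani sources, and their strategies must form an approximate Nash equilibrium for every choice of these sources.

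For every finite game repeated $n$ times with perfect monitoring, we determine how the least possible gain from deviating, measured in total payoff, grows with $n$. With two players it is either bounded or $\Theta(n^{1/(d+1)})$ for an integer $d\ge1$, and every $d$ occurs. With three or more players, each having at least two actions, it is either bounded or $\Theta(\log\log n)$, and both cases occur. The rate can be read off the stage game and is the same for every fixed bias in $(0,1/2)$. The upper bounds allow unlimited computation. For two-player games with rational payoffs, the lower bounds also hold when the strategies, the sources and the deviations are all computationally efficient, so pseudorandom generators cannot circumvent them.
\end{abstract}

\tableofcontents

\section{Introduction}

Nash's theorem provides an equilibrium in every finite game to players who can toss ideal coins. Budinich and Fortnow~\cite{BF11}, and then Hub\'a\v{c}ek, Naor and Ullman~\cite{HNU}, examined how much of this guarantee survives in a repeated game when randomness is scarce. The latter work shows that the answer depends on the stage game. Matching pennies and its relatives consume randomness in every stage, whereas some other games need only a constant amount on the equilibrium path.

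One motivation given in~\cite{HNU} is that people are poor at producing random sequences. But a person who calls out heads and tails does not run out of bits. The trouble is that the bits have biases and correlations, which the person is unaware of and an opponent may know. The standard model of this defect is due to Santha and Vazirani~\cite{SV86}: given all earlier bits, each bit equals $1$ with probability within $\delta$ of $1/2$, and nothing else is promised. No function of such a source is guaranteed to have bias below $\delta$~\cite{SV86}. Hence even one round of matching pennies has no accurate equilibrium, however many bits the players read.

In this work we ask how close to equilibrium such players can come in a \emph{repeated} game. If they treat the $n$ stages of matching pennies separately, a deviator can gain $\Omega(n)$ in total. We show that in every game the gain can be kept far smaller, and we find its optimal order of growth for each game.

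\subsection{Our Results}

Fix a finite game $G$ in which every player has at least two actions, and a bias $0<\delta<1/2$. The game is played $n$ times and all actions are observed. Each player reads as many bits as she likes from her own source and is otherwise deterministic. The sources are independent. Their distributions are chosen after the strategies are fixed, and a deviator knows these distributions but not the others' bits. Let $\Err_G(n)$ be the least bound that can be guaranteed on the expected \emph{total} gain from a deviation. Thus $\Err_G(n)/n$ is the infimum of the $\eps$ for which some profile is an $\eps$-Nash equilibrium under all sources.

Only some of the players affect the growth of $\Err_G(n)$. Call a player \emph{tight} if she receives exactly her minmax payoff in every feasible and individually rational payoff profile. Both players of a two-player zero-sum game are tight.

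\paragraph{The case of two players.}
Shift a player's payoff $u$ so that her minmax payoff is zero, and replace it by $u+\lambda u^2$. Her \emph{depth} is the order to which the new minmax payoff vanishes as $\lambda\downarrow0$. It is infinite if that payoff is zero for small $\lambda$.

\begin{informal}{thm:two}
In a two-player game, let $d$ be the least depth of a tight player. If $d$ is finite, it is a positive integer and $\Err_G(n)=\Theta(n^{1/(d+1)})$. If no tight player has finite depth, then $\Err_G(n)=O(1)$.
\end{informal}

\noindent Matching pennies has error $\Theta(\sqrt n)$. Each of the rates $n^{1/3},n^{1/4},\dots$ also occurs in a zero-sum game.

\paragraph{The case of three or more players.}
A third player removes all the polynomial rates. The opponents of a deviator can now use one another's public actions as seeds for cleaning their own sources. Sending a seed may require them to leave the best punishment, and the error is determined by what this costs.

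\begin{informal}{thm:many}
With three or more players, each having at least two actions, $\Err_G(n)$ is either $O(1)$ or $\Theta(\log\log n)$. The second case holds exactly when some tight player has finite depth and at most one of her opponents can randomize at a vanishing relative cost to her punishment.
\end{informal}

\noindent For example, add to matching pennies a bystander with two actions that affect nobody's payoff. The error falls from $\Theta(\sqrt n)$ to $O(1)$. If instead one of his actions makes him pay a dollar to the row player, the error is $\Theta(\log\log n)$. The double logarithm arises because one costly action in a span of $t$ stages conveys $\log t$ bits through its timing, and a few such actions supply seeds for the next $t^2$ stages. The harder part of the proof shows that no protocol, however adaptive, does better.

\paragraph{The case of computationally efficient players.}
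If one-way functions exist, efficient players can overcome a shortage of random bits with a pseudorandom generator~\cite{BF11,HNU}. There is no such remedy for bias.

\begin{informal}{thm:efficient}
In two-player games with rational payoffs, the lower bounds of Theorem~\ref{thm:two} hold against polynomial-size strategies even if the sources must be sampled, and the deviations computed, by polynomial-size circuits.
\end{informal}

\subsection{Other Related Work}

Neyman and Okada~\cite{NO00} found the asymptotic value of a repeated zero-sum game in which one player has bounded entropy. Gossner and Vieille~\cite{GV02} studied a player who randomizes by observing a fixed sequence of random variables, and Valizadeh and Gohari~\cite{VG19a,VG19b} added leakage and convergence rates. Arthaud~\cite{Art23} extended the results of~\cite{HNU} to a dichotomy between constant and linear entropy. In these works the obstacle is the amount of entropy. Here the entropy is unlimited and the obstacle is the adversarial choice of distribution.

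Our tools build on the theory of weak random sources. Doron, Moshkovitz, Oh and Zuckerman~\cite{DMOZ} showed that Santha--Vazirani and Chor--Goldreich sources can be deterministically condensed to within a constant of full entropy, and Goodman, Li and Zuckerman~\cite{GLZ} improved the parameters. Lemma~\ref{lem:sample} is a non-explicit variant of these results, and the $O(\sqrt n)$ bound for matching pennies is a short step from it. Our lower bounds use slight reweightings of the uniform distribution, a device of Reingold, Vadhan and Wigderson~\cite{RVW} that also underlies the impossibility results of Dodis, Ong, Prabhakaran and Sahai~\cite{DOPS}. The idea of cleaning a private source with another party's public weak randomness comes from~\cite{DO03,GSV05,KLRZ}. In our setting such messages have to be sent as actions and paid for in payoff. Gossner, Hern\'andez and Neyman~\cite{GHN06} studied costly communication through actions for a different purpose.

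The values of perturbed matrix games were studied by Mills~\cite{Mills} and, to higher order, by Chatterjee, Oliu-Barton and Saona~\cite{COS}. The trigger strategies in Proposition~\ref{prop:reduction} are the usual ones for approximate equilibria of finitely repeated games~\cite{Radner}. We know of no earlier study of equilibria of repeated games under Santha--Vazirani sources.

\section{Notation and Background}

\subsection{Game Theoretic Background}

Let $G=\langle N,(A_i),(u_i)\rangle$ be a finite strategic game with $k=|N|\ge2$ players and $|A_i|\ge2$ for all $i$. Write $A=\prod_iA_i$. Functions on $A$ are extended to independent mixed actions by taking expectations. The \emph{minmax payoff} of player $i$ is
\[
v_i=\min_{q\in\prod_{j\ne i}\Delta(A_j)}\ \max_{a\in A_i}u_i(a,q).
\]
Shifting each $u_i$ and multiplying all of them by a common positive constant does not affect our statements. We therefore assume that $v_i=0$ and $|u_i|\le1$ for all $i$.

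In the repeated game $G^n$, a pure strategy maps each history of fewer than $n$ action profiles to an action. The \emph{total payoff} is the sum of the $n$ stage payoffs. We often fix one player, called Rowena as in~\cite{HNU}, and drop her index. Her payoff in stage $t$ is then $u_t$, and $S_t=u_1+\dots+u_t$. The set of her opponents is $J$. An opponent who is singled out is called Colin.

Suppose that the opponents use independent mixed strategies. Conditioning on a history $h$ restricts each of them, separately, to the pure strategies consistent with $h$. Their next actions are therefore independent, with laws that we denote by $q(h)=(q_j(h))_{j\in J}$. Where the condition for $j$ has probability zero, we fix $q_j(h)$ arbitrarily. Since her minmax payoff is zero, Rowena can obtain a nonnegative conditional expected payoff at every history by playing a best response to $q(h)$.

\begin{definition}[tight player]
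Let $F_+$ be the set of vectors in the convex hull of $\{(u_i(a))_{i\in N}:a\in A\}$ whose coordinates are all nonnegative. Player $i$ is \emph{tight} if $p_i=0$ for every $p\in F_+$.
\end{definition}

The set $F_+$ is nonempty, as it contains the payoff profile of every Nash equilibrium of $G$.

\subsection{Imperfect Randomness}

The bias $\delta\in(0,1/2)$ is fixed throughout. Constants in asymptotic notation may depend on $G$ and $\delta$.

\begin{definition}[source]
A \emph{source} is a random string $X\in\{0,1\}^m$ in which each bit, conditioned on any values of the preceding bits, equals $1$ with probability in $[\frac12-\delta,\frac12+\delta]$.
\end{definition}

\begin{definition}[plans and their error]
A \emph{plan} of player $i$ in $G^n$ consists of a length $m_i$ and a map $f_i$ from $\{0,1\}^{m_i}$ to her pure strategies. Independent sources $(X_i)$ turn a profile of plans into the mixed strategy profile $(f_i(X_i))$. The \emph{error} of the plans is the supremum, over all independent sources, all players and all their deviations, of the increase in the deviator's expected total payoff. We write $\Err_G(n)$ for the infimum of the error over all profiles of plans.
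\end{definition}

A source does not allow a player to sample a given distribution accurately. It does allow her to sample so that rare events remain rare.

\begin{lemma}\label{lem:sample}
There are $C\ge1$ and $\gamma\in(0,1/2]$, depending only on $\delta$ and $k$, with the following property. To every finitely supported distribution $\mu$ one can assign a length $m$ and a map $f_\mu:\{0,1\}^m\to\operatorname{supp}\mu$ so that, for all $r\le k$, all $\mu_1,\dots,\mu_r$, all independent sources $X_1,\dots,X_r$ of the corresponding lengths, and all sets $Q$,
\[
\Pr\big[(f_{\mu_1}(X_1),\dots,f_{\mu_r}(X_r))\in Q\big]\le C\,\big((\mu_1\otimes\dots\otimes\mu_r)(Q)\big)^{\gamma}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:sample}. We say that a player \emph{imitates} $\mu$ when she computes $f_\mu(X)$. We call $\mu$ the \emph{ideal} distribution and the law of $f_\mu(X)$ the \emph{real} one. The letters $C$ and $\gamma$ always denote the constants of this lemma.

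\section{Equilibria and Punishments with Imperfect Randomness}

In this section we reduce the equilibrium problem to that of punishing one player, and give one tool for each direction of the latter problem.

\begin{definition}[excess]
Plans of the opponents of player $i$ \emph{hold her to} $L$ if her expected total payoff in $G^n$ is at most $L$ for all independent sources and all her strategies. Her \emph{excess} $L_i(n)$ is the infimum of the $L$ to which she can be held.
\end{definition}

Stagewise best responses show that $L_i(n)\ge0$. They also show that $L_i$ is nondecreasing: plans that hold her to $L$ in $n+1$ stages do so in the first $n$, since she can secure $0$ in the last stage.

Fix Rowena, and let $u^2$ be the function $a\mapsto u(a)^2$ on pure profiles. For $\lambda\in[0,1]$ put
\[
\kappa(\lambda)=\min_{q\in\prod_{j\in J}\Delta(A_j)}\ \max_a\ (u+\lambda u^2)(a,q).
\]
This function is nondecreasing, and $0\le\kappa(\lambda)\le\lambda$. We use two standard facts~\cite{BCR,DM96}. Functions obtained by minimizing or maximizing semialgebraic functions over semialgebraic families of sets are semialgebraic. A nonnegative semialgebraic function of $x>0$ either vanishes for all small $x$ or is asymptotic to $cx^\alpha$ as $x\downarrow0$, with $c>0$ and $\alpha$ rational.

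\begin{definition}[depth]
Rowena's \emph{depth} is $\infty$ if $\kappa(\lambda)=0$ for some $\lambda>0$. Otherwise it is the number $d\ge1$ such that $\kappa(\lambda)=\Theta(\lambda^d)$ as $\lambda\downarrow0$.
\end{definition}

In a two-player game a finite depth is an integer. Indeed, by the theorem of Shapley and Snow~\cite{SS50}, the value of a matrix game is the determinant of some square submatrix divided by the nonzero sum of its cofactors. So $\kappa$ agrees at each point with one of finitely many rational functions. Being semialgebraic, it agrees with a single one on some interval $(0,\lambda_0)$.

\begin{lemma}\label{lem:upper}
For all $n$ and all $\lambda\in(0,1]$, Rowena's excess satisfies
\[
L(n)\le n\kappa(\lambda)+\frac{C}{\gamma\lambda}.
\]
In particular $L(n)=O(\sqrt n)$ always, and $L(n)=O(1)$ if her depth is infinite.
\end{lemma}

\begin{proof}
Let $q$ attain $\kappa(\lambda)$. Each opponent $j$ imitates $q_j^{\otimes n}$ and plays the resulting sequence. Fix a pure strategy of Rowena, so that $S_n$ is a function of these sequences. Since $e^x\le1+x+x^2$ for $|x|\le1$, under the ideal distribution
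\[
\E[e^{\lambda u_t}\mid\text{history}]\le1+\lambda\kappa(\lambda)\le e^{\lambda\kappa(\lambda)}.
\]
By Markov's inequality, the event $S_n>n\kappa(\lambda)+y$ has ideal probability at most $e^{-\lambda y}$. Its real probability is thus at most $Ce^{-\gamma\lambda y}$. Integrating over $y\ge0$ proves the bound. For the last sentence, take $\lambda=n^{-1/2}$, or a fixed $\lambda$ with $\kappa(\lambda)=0$.
\end{proof}

The next lemma is the only place where our information-theoretic lower bounds use a non-uniform source. Write $x^+=\max(x,0)$, and note that
\begin{equation}\label{eq:kink}
x+\delta x^+=\Big(1+\frac\delta2\Big)x+\frac\delta2|x|.
\end{equation}

\begin{lemma}\label{lem:tilt}
Suppose that the opponents' plans hold Rowena to $L$. Fix an opponent $j$, a pure strategy $\sigma$ of Rowena, and a stopping time $\tau\le n$ of the history. Let all sources be uniform and put $M=\E[S_\tau\mid X_j]$. Then $\E[M+\delta M^+]\le2L$.
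\end{lemma}

\begin{proof}
Give the string $x$ probability proportional to $1+\delta\cdot\mathbf 1[M(x)>0]$. Any two probabilities differ by a factor of at most $1+\delta$. Hence either value of any bit has conditional probability at most $(1+\delta)/(2+\delta)\le\frac12+\delta$, and this distribution is a source. Assign it to $j$ and leave the other sources uniform. Let Rowena follow $\sigma$ through stage $\tau$, and afterwards play stagewise best responses computed for these sources. She obtains at least $\E[M+\delta M^+]/Z$, where $Z=1+\delta\Pr[M>0]\le2$. This quantity is at most $L$, and $L\ge0$.
\end{proof}

\begin{proposition}\label{prop:reduction}
Let $L^*(n)$ be the largest excess of a tight player, or $0$ if no player is tight. There are constants $c_1,c_2>0$ such that, for all $n$,
\[
c_1L^*(n)\le\Err_G(n)\le L^*(n)+c_2.
\]
\end{proposition}

\begin{proof}
Let $i$ be tight. The linear program that maximizes $p_i$ over $F_+$ has value $0$. By duality there are weights $w_j\ge0$, with $w_i\ge1$, such that
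\begin{equation}\label{eq:weights}
\sum_{j\in N}w_ju_j(a)\le0\qquad\text{for all }a\in A.
\end{equation}
Take plans with error $e$, and any sources. Let $B_j\ge0$ be the expected total payoff of player $j$'s best response. Her payoff under the plans is at least $B_j-e$, so~\eqref{eq:weights} gives $w_iB_i\le e\sum_jw_j$. The supremum of $B_i$ over the sources is at least $L_i(n)$. This proves the lower bound.

For the upper bound, average suitable points of $F_+$ to get $p\in F_+$ with $p_i>0$ for every player who is not tight. Write $p=\sum_a\alpha_a(u_i(a))_{i\in N}$ with $\alpha\in\Delta(A)$. Build a sequence of pure profiles by choosing, at step $t$, a profile $a$ whose number of uses so far is furthest below $t\alpha_a$. After step $t$ these deficits sum to zero and each exceeds $-1$, so all have absolute value at most $|A|$. Consequently any $m$ consecutive stages of the sequence give player $i$ the payoff $mp_i+O(1)$.

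The players follow this sequence. If the first departure from it is made in stage $t$ by player $i$ alone, the others switch to plans that hold $i$ to $L_i(n-t)+1$ in the remaining stages. For this they use prefixes of their sources, which are again sources and have not been used before. The first departure of a pure deviation occurs at a deterministic stage $t$, so its gain is at most
\[
L_i(n-t)-(n-t)p_i+O(1).
\]
For a tight player this is at most $L_i(n)+O(1)$. For any other player it is $O(1)$, because $p_i>0$ and $L_i(m)=O(\sqrt m)$ by Lemma~\ref{lem:upper}.
\end{proof}

\section{Equilibria of Repeated Two-Player Games}

We now show that Lemma~\ref{lem:upper} gives the right order of growth when there is a single opponent.

\begin{theorem}\label{thm:two}
Let $G$ be a finite two-player game, and let $d$ be the least depth of a tight player, with $d=\infty$ if no player is tight. If $d<\infty$ then $\Err_G(n)=\Theta(n^{1/(d+1)})$. If $d=\infty$ then $\Err_G(n)=O(1)$.
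\end{theorem}

\begin{proof}
By Proposition~\ref{prop:reduction} and Lemma~\ref{lem:upper}, it suffices to show that $L(n)=\Theta(n^{1/(d+1)})$ when Rowena has finite depth $d$. The upper bound is Lemma~\ref{lem:upper} with $\lambda=n^{-1/(d+1)}$.

For the lower bound, fix a plan of Colin that holds her to $L$, and let his source be uniform. Put
\[
R=\lceil n^{1/(d+1)}\rceil,\qquad\lambda=\frac{\delta}{8(R+1)},\qquad\varphi(s)=\Big(1+\frac\delta2\Big)s+2\lambda s^2.
\]
By the minmax theorem, Rowena has a mixed action $p$ with $(u+\lambda u^2)(p,b)\ge\kappa(\lambda)$ for every action $b$ of Colin. Let her play a sequence $\mathbf a$ drawn from $p^{\otimes n}$. Let $\tau$ be the first stage with $|S_\tau|\ge R$, or $n$ if there is none. Then $|S_t|\le R+1$ for all $t\le\tau$.

For $|s|\le R+1$ we have $1\le\varphi'(s)\le2$, and therefore
\[
\varphi(s+y)-\varphi(s)=\varphi'(s)y+2\lambda y^2\ge\varphi'(s)(y+\lambda y^2).
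\]
In each stage up to $\tau$, the conditional expected increment of $\varphi(S_t)$ is thus at least $\kappa(\lambda)$. Hence $\E[\varphi(S_\tau)]\ge\kappa(\lambda)\E[\tau]$. By~\eqref{eq:kink}, we also have $s+\delta s^+\ge\varphi(s)+\frac\delta4|s|$ for $|s|\le R+1$. Since either $\tau=n$ or $|S_\tau|\ge R$,
\begin{equation}\label{eq:attack}
\E[S_\tau+\delta S_\tau^+]\ge\E\Big[\kappa(\lambda)\tau+\frac\delta4|S_\tau|\Big]\ge\Lambda:=\min\Big\{n\kappa(\lambda),\frac{\delta R}4\Big\}.
\end{equation}
Fix a sequence $\mathbf a$ for which the expectation on the left, now taken over Colin's source alone, is at least $\Lambda$. Then $S_\tau$ is a function of that source, and Lemma~\ref{lem:tilt} gives $2L\ge\Lambda$. Finally $\kappa(\lambda)=\Omega(R^{-d})$, so $\Lambda=\Omega(n^{1/(d+1)})$.
\end{proof}

\paragraph{Matching pennies.}
Here $u^2\equiv1$, so $\kappa(\lambda)=\lambda$ for both players, and the error is $\Theta(\sqrt n)$.

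\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|c|c|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{$(1,+)$}&\multicolumn{1}{c}{$(1,-)$}&\multicolumn{1}{c}{$(2,+)$}&\multicolumn{1}{c}{$(2,-)$}\\\cline{2-5}
Pass&$0$&$0$&$0$&$0$\\\cline{2-5}
$(1,+)$&$1$&$-1$&$0$&$0$\\\cline{2-5}
$(1,-)$&$-1$&$1$&$0$&$0$\\\cline{2-5}
$(2,+)$&$-1$&$-1$&$1$&$-1$\\\cline{2-5}
$(2,-)$&$-1$&$-1$&$-1$&$1$\\\cline{2-5}
\end{tabular}
\caption{Rowena's payoffs in a zero-sum game with error $\Theta(n^{1/3})$.}\label{fig:cube}
\end{figure}

\paragraph{Zero-sum games of every depth.}
Fix $d\ge1$. Each player chooses a level in $\{1,\dots,d\}$ and a sign, and Rowena may instead pass. If the levels are equal, Rowena receives the product of the signs. If her level is one above Colin's, she receives $-1$. In all other cases, including a pass, she receives $0$. Figure~\ref{fig:cube} shows the case $d=2$. The value is $0$, since Rowena can pass and Colin can play level $d$ with a uniform sign. Passing also shows that Colin has infinite depth.

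To find Rowena's depth, let $\lambda\le1/3$ and $z=\lambda/(1-\lambda)$. If either player uses a uniform sign, then $u+\lambda u^2$ becomes a matrix on the levels with $\lambda$ on the diagonal, $-(1-\lambda)$ directly below it, and $0$ elsewhere. Let Colin give level $c$ the weight $z^{d-c}$. Then row $1$ earns $\lambda z^{d-1}$ and every other row earns $0$. Let Rowena give level $r$ the weight $(z/2)^{r-1}$. Then column $c$ pays her at least $\frac\lambda2(z/2)^{c-1}$. Both total weights lie in $[1,2]$, so $\kappa(\lambda)=\Theta(\lambda^d)$. The error of this game is therefore $\Theta(n^{1/(d+1)})$.

\section{Equilibria of Repeated Games with Three or More Players}

Now let $k\ge3$, and fix Rowena. For a profile $q$ of mixed actions of her opponents, put
\[
g(q)=\max_au(a,q)\ge0,\qquad\iota_j(q)=1-\max_{b\in A_j}q_j(b).
\]
Thus $g(q)$ is what the opponents concede by playing $q$, and $\iota_j(q)$ measures how much $j$ randomizes.

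\begin{definition}[cheap opponent, exposed player]
An opponent $j$ is \emph{cheap} for Rowena if
\[
\inf\{g(q)/\iota_j(q):\iota_j(q)>0\}=0.
\]
Rowena is \emph{exposed} if her depth is finite and at most one opponent is cheap for her.
\end{definition}

For instance, an opponent who mixes in some profile that minmaxes Rowena is cheap.

\begin{theorem}\label{thm:many}
Let $G$ be a finite game with at least three players, each of whom has at least two actions. If some tight player is exposed, then $\Err_G(n)=\Theta(\log\log n)$. Otherwise $\Err_G(n)=O(1)$.
\end{theorem}

The theorem follows from Proposition~\ref{prop:reduction} together with Propositions~\ref{prop:teamupper} and~\ref{prop:teamlower} below.

\paragraph{Matching pennies with bystanders.}
Let players $1$ and $2$ choose $a,b\in\{\pm1\}$, and let each player $l\ge3$ choose $z_l\in\{0,1\}$. Before rescaling, the payoffs are
\[
u_1=ab+\sum_{l\ge3}z_l,\qquad u_2=-ab,\qquad u_l=-z_l.
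\]
All minmax payoffs are $0$ and the payoffs sum to $0$, so every player is tight. For player $1$ we have $g(q)\ge\Pr[z_l=1]\ge\iota_l(q)$, so no bystander is cheap. Let $\pi$ be the probability that some $z_l$ equals $1$. A best response to $q$ gives $u_1$ expectation at least $\pi$ and gives $u_1^2$ expectation at least $1-\pi$. Hence $\kappa(\lambda)\ge\lambda$, player $1$ is exposed, and the error is $\Theta(\log\log n)$ for every $k\ge3$.

If we delete the terms $z_l$ from all payoffs, then every opponent is cheap for every player, and the error is $O(1)$.

\subsection{Exchanging Seeds through Play}

The opponents divide the game into epochs, and use their actions in each epoch as the seed for the next. An inaccurate early epoch must not spoil all later ones. The next lemma achieves this, because the bound it uses on the probabilities of each seed holds whether or not the earlier epochs were accurate.

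Consider epochs of lengths $T_1,\dots,T_K$, and distributions $\nu_{j,r}$ on $A_j^{T_r}$ for $j\in J$ and $r\le K$. Let $c_r$ be the largest expected total payoff that Rowena can obtain in $T_r$ stages against sequences drawn independently from the $\nu_{j,r}$. Let $\eta_r\le1$ be such that $\max_y\nu_{j,r}(y)\le\eta_r$ for at least two opponents $j$.

\begin{lemma}\label{lem:relay}
There are $C',\beta>0$, depending only on $\delta$ and $k$, such that
\[
L(T_1+\dots+T_K)\le T_1+\sum_{r=2}^K\big(c_r+C'T_r\,\eta_{r-1}^{\beta}\big).
\]
\end{lemma}

\begin{proof}
Let $Z_{j,r}$ be the action sequence of $j$ in epoch $r$, let $Z_r=(Z_{j,r})_{j\in J}$, and let $Z_0$ be empty. An ideal \emph{table} for $j$ has independent entries $\omega_j(r,z)\sim\nu_{j,r}$, one for each $r$ and each possible value $z$ of $Z_{r-1}$. Each opponent imitates the distribution of his whole table and plays $Z_{j,r}=\omega_j(r,Z_{r-1})$. Rowena's actions are ignored.

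Fix $r\ge2$ and $j\in J$. Let $W$ consist of the entries of $\omega_j$ for the epochs before $r$. Let $Y_z=\omega_j(r,z)$ and $Y=(Y_z)_z$, and let $O$ consist of the other opponents' tables. Then $O$ is independent of $(W,Y)$, and $Z_{r-1}=\zeta(W,O)$ for a fixed function $\zeta$.

Some opponent $l\ne j$ has $\max_y\nu_{l,r-1}(y)\le\eta_{r-1}$. For a fixed $w$ and an ideal $O$, the $l$th component of $\zeta(w,O)$ has law $\nu_{l,r-1}$, because its position in the table is determined by entries for earlier epochs. Lemma~\ref{lem:sample} then shows that the real $O$ satisfies
\[
p_w(z):=\Pr[\zeta(w,O)=z]\le\theta:=C\eta_{r-1}^\gamma\qquad\text{for all $w$ and $z$.}
\]

We claim that the real triple $(W,O,Z_{j,r})$ is within statistical distance $\theta^{1/4}+C\theta^{\gamma/2}$ of $(W,O,Z')$, where $Z'\sim\nu_{j,r}$ is independent of everything else. Given a set $Q$, define
\[
\phi(w,o,y)=\mathbf 1[(w,o,y)\in Q]-\Pr[(w,o,Z')\in Q].
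\]
Averaging over the real $O$, put
\[
\Phi(w,Y)=\E_O\big[\phi(w,O,Y_{\zeta(w,O)})\big]=\sum_zp_w(z)\,\phi_{w,z}(Y_z),
\]
where $\phi_{w,z}(y)=\E[\phi(w,O,y)\mid\zeta(w,O)=z]$. The probabilities of $Q$ under the two triples differ by the real expectation of $\Phi(W,Y)$. Each $\phi_{w,z}$ is bounded by $1$ in absolute value and has mean zero under $\nu_{j,r}$. For an ideal $(W,Y)$ the summands are independent given $W$, so
\[
\E[\Phi^2]\le\max_w\sum_zp_w(z)^2\le\theta.
\]
The event $|\Phi|>\theta^{1/4}$ therefore has ideal probability at most $\theta^{1/2}$, and real probability at most $C\theta^{\gamma/2}$. As $|\Phi|\le1$, the claim follows. The distance is $O(\eta_{r-1}^\beta)$ with $\beta=\gamma^2/2$.

The sequences $Z_1,\dots,Z_{r-1}$, and $Z_{l,r}$ for $l\ne j$, are functions of $(W,O)$. We may thus apply the claim to each $j$ in turn and replace all components of $Z_r$ by independent ideal samples. This changes the law of $(Z_1,\dots,Z_r)$ by $O(\eta_{r-1}^\beta)$ in statistical distance. For a pure strategy of Rowena, her payoff in epoch $r$ is a function of $(Z_1,\dots,Z_r)$ with absolute value at most $T_r$. After the replacement its expectation is at most $c_r$. We sum over $r$, and bound her payoff in the first epoch by $T_1$.
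\end{proof}

\begin{proposition}\label{prop:teamupper}
If $k\ge3$, then $L(n)=O(\log\log n)$. If moreover Rowena is not exposed, then $L(n)=O(1)$.
\end{proposition}

\begin{proof}
Take $q$ with $g(q)=0$, and designate two opponents as senders. Put $B=\lceil2/\beta\rceil$, $s_r=2^{2^r}$ and $T_r=Bs_r$. Under $\nu_{j,r}$, opponent $j$ plays independent samples from $q_j$, with one exception. A sender whose $q_j$ is pure divides the epoch into $B$ segments of length $s_r$. In each segment he independently chooses one uniformly random stage, and there he plays a fixed other action.

There are at most $2B$ exceptional stages. Even if Rowena is told where they are, her expected payoff in every other stage is at most $0$. So $c_r\le2B$. Each sequence of a sender has probability at most $s_r^{-B}$ if $q_j$ is pure, and exponentially small in $s_r$ otherwise. So we may take $\eta_r=O(s_r^{-B})$, and then
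\[
T_r\,\eta_{r-1}^\beta=O\big(s_{r-1}^{2-B\beta}\big)=O(1).
\]
Since $O(\log\log n)$ epochs cover $n$ stages, the first statement follows from Lemma~\ref{lem:relay} and the monotonicity of $L$.

Suppose that Rowena is not exposed. If her depth is infinite, apply Lemma~\ref{lem:upper}. Otherwise choose two cheap opponents. For each such $j$, the function
\[
\psi_j(x)=\min\{g(q)/\iota_j(q):\iota_j(q)\ge x\},\qquad0<x\le1/2,
\]
is semialgebraic and tends to $0$ as $x\downarrow0$. Hence $\psi_j(x)=O(x^\alpha)$ for some $\alpha>0$.

Now let epoch $r$ have two parts, one for each chosen $j$. In the part for $j$, take $q$ attaining $\psi_j(2^{-r})$. The ideal play consists of independent samples from $q$ for $\lceil Br/\iota_j(q)\rceil$ stages. This part concedes at most $(Br+1)\psi_j(2^{-r})$, and each action sequence of $j$ in it has probability at most $e^{-Br}$. Thus
\[
T_r=O(r2^r),\qquad c_r=O(r2^{-\alpha r}),\qquad\eta_r=e^{-Br}.
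\]
Since $B\beta\ge2$, the sum in Lemma~\ref{lem:relay} is bounded independently of $K$.
\end{proof}

\subsection{Exploiting Opponents Who Rarely Signal}

For the lower bound we consider windows of doubly exponentially growing length. If costly actions are fewer than windows, then some window contains none of them and is preceded by only a few. Their possible arrangements are far fewer than the stages of the window. We fix one arrangement and bias Colin's source against it.

We use Burkholder's inequality~\cite[Theorem~3.1]{Burk}. If $D_1,\dots,D_T$ are martingale differences and $y>0$, then
\begin{equation}\label{eq:burk}
y\cdot\Pr\Big[\Big(\sum_tD_t^2\Big)^{1/2}>y\Big]\le3\,\E\Big|\sum_tD_t\Big|.
\end{equation}

\begin{proposition}\label{prop:teamlower}
If $k\ge3$ and Rowena is exposed, then $L(n)=\Omega(\log\log n)$.
\end{proposition}

\begin{proof}
Choose an opponent $j$, Colin, such that none of the other opponents is cheap. Call these others the \emph{helpers}. Let $d$ be Rowena's depth. There is $c\in(0,1]$ such that
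\begin{equation}\label{eq:c}
g(q)\ge c\sum_{l\in J\setminus\{j\}}\iota_l(q)\quad\text{for all }q,\qquad\kappa(\lambda)\ge c\lambda^d\quad\text{for all }\lambda\in[0,1].
\end{equation}
Fix plans that hold Rowena to $L$ in $n$ stages, and let all sources be uniform. The \emph{usual} action of helper $l$ at a history $h$ is the most likely one under $q_l(h)$, with ties broken in a fixed order. A stage is a \emph{signal} if some helper does not play his usual action. By~\eqref{eq:c}, the conditional probability of a signal at $h$ is at most $g(q(h))/c$.

Put $K=\lceil4(L+2)/c\rceil$ and $t_0=0$. For $r\ge1$ define
\[
P_r=2K\prod_{s=1}^{r-1}(|A|t_s),\quad V_r=\Big(\frac{200P_r^3}{\delta}\Big)^2,\quad\lambda_r=\frac1{2KV_r},\quad t_r=t_{r-1}+\Big\lceil\frac K{\kappa(\lambda_r)}\Big\rceil.
\]
We have $P_r\ge\max\{2,K,t_{r-1}\}$. By~\eqref{eq:c}, it follows that $P_{r+1}=|A|t_rP_r\le P_r^B$ for a constant $B$ that depends only on $G$ and $\delta$. Hence $t_K\le(2K)^{B^K}$. We will show that $n<t_K$. This gives $K=\Omega(\log\log n)$ and proves the proposition. Assume for a contradiction that $n\ge t_K$.

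\medskip\noindent\emph{Step 1: a strategy that creates fluctuations at little cost.}
For $r\le K$, \emph{window $r$} consists of the stages in $(t_{r-1},t_r]$. It is \emph{complete} if the sum of $u_t^2$ over its stages is at least $V_r$. For a stage $t$ in window $r$, set $\ell_t=\lambda_r$ if the sum of $u_s^2$ over the earlier stages of that window is less than $V_r$. In all other stages set $\ell_t=0$. Then $\ell_t$ is determined by the history before stage $t$, and on every play
\[
\sum_t\ell_tu_t^2\le\sum_{r\le K}\lambda_r(V_r+1)\le1.
\]
Let $\sigma$ be a pure strategy that, at the history $h$ before stage $t$, maximizes $(u+\ell_tu^2)(\cdot,q(h))$. Write $\Psi_t$ for this maximum. When Rowena plays $\sigma$,
\[
\Psi_t\ge\max\{g(q(h)),\kappa(\ell_t)\}\ge0,\qquad\E\sum_t\Psi_t=\E\Big[S_n+\sum_t\ell_tu_t^2\Big]\le L+1.
\]

The expected number of signals is therefore at most $(L+1)/c\le K/4$. So the probability of $K$ or more signals is at most $1/4$. If window $r$ is incomplete, then $\ell_t=\lambda_r$ throughout it, and $\sum_t\Psi_t\ge K$. So the probability that some window is incomplete is at most $1/4$. Thus, with probability at least $1/2$, there are fewer than $K$ signals and all windows are complete.

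Let $m_t$ be the conditional expectation of $u_t$ given the preceding history. Since $|m_t|\le\Psi_t+\E[\ell_tu_t^2\mid\text{history}]$, we also have
\begin{equation}\label{eq:drift}
\E\sum_t|m_t|\le L+2\le K.
\end{equation}

\medskip\noindent\emph{Step 2: a likely arrangement of signals.}
On a play with fewer than $K$ signals, let $r\le K$ be the least index such that windows $1,\dots,r$ contain fewer than $r$ signals. For each $s<r$, the $s$th signal occurs by stage $t_s$. Hence exactly $r-1$ signals precede window $r$, and none lies in it. Record the stages of these signals and the helpers' actions in them. For a given $r$ there are at most $\prod_{s=1}^{r-1}(|A|t_s)=P_r/(2K)$ possible records.

Among the plays with fewer than $K$ signals and all windows complete, those with some one value of $r$ have probability at least $1/(2K)$. Fix this $r$ and write $P=P_r$, so that $P\ge2K$. There is then a record $\pi$, listing no stage of window $r$, for which the event
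\[
\mathcal E=\{\text{the signals up to stage $t_r$ are exactly as listed in $\pi$, and window $r$ is complete}\}
\]
has probability at least $1/P$.

\medskip\noindent\emph{Step 3: the payoff as a function of Colin's source.}
Say that the helpers \emph{conform} in a stage if they play the listed actions when $\pi$ lists that stage, and their usual actions otherwise. Let $\tau$ be the first stage in which they do not conform, or $t_r$ if they conform through stage $t_r$. This is a stopping time of the history.

For a value $x$ of Colin's source, let $h_t(x)$ be the history of length $t\le t_r$ in which Rowena follows $\sigma$, Colin follows $f_j(x)$, and the helpers conform. Let $a_t$ and $b_t$ be Rowena's and Colin's actions in its last stage, and let $\hat u_t$ be Rowena's payoff there. Let $w_t(x)$ be the probability, given $X_j=x$, that the first $t-1$ stages of the actual play equal $h_{t-1}(x)$. It is the product of the helpers' conditional action probabilities along $h_{t-1}(x)$, so it depends on $x$ only through that history. Writing $q_{-j}$ for the helpers' mixed actions, we have
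\[
M(x):=\E[S_\tau\mid X_j=x]=\sum_{t\le t_r}Y_t(x),\qquad Y_t=w_t\cdot u\big(a_t,b_t,q_{-j}(h_{t-1})\big).
\]

From now on, probabilities and expectations refer to a uniform $x$, unless they concern the actual play. The event $h_{t-1}(x)=h$, when possible, says exactly that $f_j(x)$ is consistent with $h$. Given this event, $b_t$ therefore has law $q_j(h)$. Consequently
\[
\bar Y_t:=\E[Y_t\mid h_{t-1}]=w_t\cdot u\big(a_t,q(h_{t-1})\big).
\]
Since $Y_t$ is a function of $h_t$, the variables $D_t=Y_t-\bar Y_t$ are martingale differences. Moreover, $\E|\bar Y_t|$ equals the expectation of $\mathbf 1[\tau\ge t]\,|m_t|$ in the actual play. So~\eqref{eq:drift} gives
\begin{equation}\label{eq:drift2}
\E\sum_t|\bar Y_t|\le K.
\end{equation}

\medskip\noindent\emph{Step 4: the function $M$ has large fluctuations.}
Since $\mathcal E$ has probability at least $1/P$, at least a fraction $1/(2P)$ of the strings $x$ satisfy $\Pr[\mathcal E\mid X_j=x]\ge1/(2P)$. On $\mathcal E$, the first $t_r$ stages of the play equal $h_{t_r}(X_j)$. So for each such $x$, window $r$ is complete in $h_{t_r}(x)$, and $w_t(x)\ge1/(2P)$ for all $t\le t_r$.

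In window $r$, conforming means not signaling. If $e_t$ is the probability of a signal at $h_{t-1}(x)$, then for $t$ in this window
\[
|Y_t-w_t\hat u_t|\le2w_te_t=2(w_t-w_{t+1}).
\]
These differences sum to at most $2$. For each $x$ as above, the triangle inequality in $\ell_2$ yields
\[
\Big(\sum_tY_t^2\Big)^{1/2}\ge\frac{\sqrt{V_r}}{2P}-2=\frac{100P^2}\delta-2.
\]
By~\eqref{eq:drift2}, we have $\sum_t|\bar Y_t|\le4PK\le2P^2$ except with probability $1/(4P)$. Hence, with probability at least $1/(4P)$,
\[
\Big(\sum_tD_t^2\Big)^{1/2}\ge\frac{100P^2}\delta-2-2P^2>\frac{96P^2}\delta.
\]
Inequality~\eqref{eq:burk} now gives $\E|\sum_tD_t|\ge8P/\delta\ge16K/\delta$. Using~\eqref{eq:drift2} again, we obtain $\E|M|\ge15K/\delta$ and $|\E M|\le K$. By~\eqref{eq:kink},
\[
\E[M+\delta M^+]\ge-2K+7K>2L,
\]
which contradicts Lemma~\ref{lem:tilt}.
\end{proof}

\paragraph{Games with bounded error.}
Theorems~\ref{thm:two} and~\ref{thm:many} do not distinguish among the games with bounded error. The error is zero when $G$ has a pure equilibrium. We leave open a characterization of the games in which it is zero or tends to zero.

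\section{Computationally Efficient Players}

As in~\cite{HNU}, an efficient strategy is a polynomial-size circuit that maps a history and the player's random string to an action. One might hope that the lower bounds disappear if the deviator and the sources must be efficient as well. For two players they do not, whatever cryptographic primitives exist.

\begin{theorem}\label{thm:efficient}
Let $G$ be a finite two-player game with rational payoffs and a tight player of finite depth $d$. Let both players' plans be given by polynomial-size circuit families. Then for all large $n$ there are independent sources, exactly samplable from fair bits by polynomial-size circuits, and a deterministic polynomial-size deviation of one player that raises that player's expected average payoff by $\Omega(n^{-d/(d+1)})$.
\end{theorem}

\begin{proof}
Let Rowena be the given tight player. The minmax payoffs are rational, so the normalized payoffs may be taken rational. Apply the proof of Theorem~\ref{thm:two} to Colin's plan. It gives a fixed sequence $\mathbf a$ and a stopping time $\tau$ such that, for a uniform source, $\E[S_\tau+\delta S_\tau^+]\ge\Lambda=\Omega(n^{1/(d+1)})$. A polynomial-size circuit decides membership in $Q=\{x:S_\tau(x)>0\}$ by simulating the play. Let $p$ be the density of $Q$.

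Let $\delta'\in[\delta,2\delta)$ be a power of two, so that $\delta'\le1/2$. To sample Colin's source, draw uniform strings $x,x'$ and a coin that shows heads with probability $\delta'$. Output $x'$ if the coin shows heads, $x\notin Q$ and $x'\in Q$. Otherwise output $x$. The output has density $(1-\delta'p)+\delta'\mathbf 1_Q$ with respect to the uniform distribution. Any two probabilities differ by a factor of at most $1+4\delta$. Since $(1+4\delta)/(2+4\delta)\le\frac12+\delta$, this is a source. Under it, the expectation of $S_\tau$ is
\[
(1-\delta'p)\E[S_\tau]+\delta'\E[S_\tau^+]\ge(1-\delta'p)\,\E[S_\tau+\delta S_\tau^+]\ge\Lambda/2.
\]

Give Rowena the uniform source. By the minmax theorem, each player has a mixed action that guarantees that player $0$ in the stage game. Rowena can play $\mathbf a$ through stage $\tau$ and independent samples of her such action afterwards, for an expected total of at least $\Lambda/2$. Colin can play independent samples of his throughout, for at least $0$. By averaging, both sequences of samples can be fixed, and the two deviations become deterministic circuits of polynomial size. By~\eqref{eq:weights}, their gains have weighted sum at least $\Lambda/2$. So one of them gains $\Omega(\Lambda)$ in total payoff, and $\Omega(\Lambda/n)$ in average payoff.
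\end{proof}

In particular, no pair of efficient strategies for repeated matching pennies is a computational Nash equilibrium under all efficiently samplable sources. In the other direction, our plans use a non-explicit sampler and, in Lemma~\ref{lem:relay}, very large tables. We have not shown that the same upper bounds can be reached efficiently. The explicit condensers of~\cite{DMOZ,GLZ} are a natural starting point for this question.

\appendix

\section{Imitating a Distribution with a Santha--Vazirani Source}\label{app:sample}

This appendix proves Lemma~\ref{lem:sample}. We use the following form of concentration for convex functions~\cite[Theorems~3.17 and~6.10]{BLM}. Let $y$ have independent coordinates in $[0,1]$, and let $H$ be convex and $\ell$-Lipschitz in the Euclidean norm. Then, for all $t>0$,
\begin{equation}\label{eq:conc}
\operatorname{Var}H(y)\le\ell^2,\qquad\Pr[H(y)>\E H(y)+t]\le e^{-t^2/(2\ell^2)}.
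\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We begin with a single source. Put $\rho=\sqrt{1/2+\delta}<1$. For a vector $y$ indexed by $\{0,1\}^h$, let $H_h(y)$ be the maximum of $\E[y_X]$ over all sources $X$ of length $h$. A source gives each string probability at most $\rho^{2h}$, so its probability vector has Euclidean norm at most $\rho^h$. Thus $H_h$ is convex and $\rho^h$-Lipschitz. Optimizing the first bit gives
\[
H_{h+1}(y,y')=\frac{H_h(y)+H_h(y')}2+\delta\,|H_h(y)-H_h(y')|.
\]

Let the coordinates be independent bits with mean $p>0$, and write $e_h=\E H_h$. The variance bound in~\eqref{eq:conc} gives $e_{h+1}\le e_h+\sqrt2\,\delta\rho^h\le e_h+\rho^h$. A union bound gives $e_h\le2^hp$. Hence, for all $m,h\ge0$,
\[
e_m\le2^hp+\frac{\rho^h}{1-\rho}.
\]
Take $h=\lfloor\frac12\log_2(1/p)\rfloor$. Then $e_m\le C_0p^{\gamma_0}$ for all $m$, where
\[
\gamma_0=\tfrac12\log_2(1/\rho)\le\tfrac14,\qquad C_0=1+\frac1{\rho(1-\rho)}.
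\]

Let $\mu$ have support $\Omega$ and least positive probability $\mu_{\min}$. Choose $f:\{0,1\}^m\to\Omega$ at random, with independent values of law $\mu$. For a nonempty $Q\subseteq\Omega$, the maximum over sources of $\Pr[f(X)\in Q]$ equals $H_m(y)$, where the bits $y_x=\mathbf 1[f(x)\in Q]$ are independent with mean $\mu(Q)$. By~\eqref{eq:conc}, it exceeds $C_0\mu(Q)^{\gamma_0}+\mu_{\min}$ with probability at most $\exp(-\mu_{\min}^2/(2\rho^{2m}))$. For large $m$ this is less than $2^{-|\Omega|}$. Since $\mu_{\min}\le\mu(Q)^{\gamma_0}$, some function $f_\mu$ satisfies
\[
\Pr[f_\mu(X)\in Q]\le(C_0+1)\,\mu(Q)^{\gamma_0}\qquad\text{for all sets $Q$ and all sources $X$.}
\]

It remains to pass to products. Suppose that independent variables $Y$ and $Y'$ satisfy bounds of this form with respect to $\mu$ and $\mu'$, with common constants $C_1$ and $\gamma_1$. Let $(\mu\otimes\mu')(Q)=p$. By Markov's inequality, the values $y$ whose section $\{y':(y,y')\in Q\}$ has $\mu'$-measure above $\sqrt p$ form a set of $\mu$-measure at most $\sqrt p$. Splitting according to whether $Y$ lies in this set gives $\Pr[(Y,Y')\in Q]\le2C_1p^{\gamma_1/2}$. Applying this step at most $k-1$ times proves the lemma.
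\end{proof}

\end{document}
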